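# Unbounded-Depth Context Trees in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a sequential predictor that competes with context trees of unbounded depth in polylogarithmic worst-case time per symbol. On every sequence of length $T$ over $K$ symbols, its log-loss regret against every context tree with $k$ leaves is at most $\frac{(K-1)k}{2}\ln(1+T/k)+9(K-1)k$. This is the guarantee of context tree weighting, which needs linear time per symbol in the worst case. The predictor also has regret $\mathcal O(Kk\ln(KT))$ against any set of $k$ contexts, however long they are. Both results follow from a general theorem on prediction in a tree that an adversary grows online.

## 1 Introduction

We study how quickly a *twice-universal* [16] predictor can be computed. On trial $t$ we choose a distribution $p_t$ over $K$ symbols, observe a symbol $y_t$, and suffer the loss $-\ln p_t(y_t)$. Nothing is assumed about the sequence. A *context tree* predicts by reading the past backwards until it reaches a leaf, where a distribution is stored. Context tree weighting (CTW) [19], in its unbounded-depth form [18], has regret $\frac{(K-1)k}{2}\ln(T/k)+\mathcal O(Kk)$ against all trees with $k\le T$ leaves simultaneously. The leading term matches Rissanen's lower bound [14].

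CTW updates every vertex on the path of the current context. On repetitive sequences this path has $\Theta(t)$ vertices, even after its unary stretches are contracted. Capping the depth at $D$ destroys the guarantee. For example, on the periodic sequence of $2D$ ones followed by a two, a tree with $2D+1$ leaves has no loss, while every tree of depth $D$ loses $\Omega(T/D)$. Linear total time is possible for codes that read the whole sequence before encoding it [9]. To our knowledge it has remained open whether a sequential predictor can have the guarantee of CTW in near-linear time.

We show that it can. Our algorithm SPLITMIX is deterministic and takes polylogarithmic time on every trial. It also competes with a larger class than CTW does, in which a context costs $\mathcal O(\ln T)$ regardless of its length. The exponent in the running time is large, and we have not tried to optimise it.

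Our starting point is the idea behind the nearest neighbour bandit algorithm of Pasteris, Hicks and Mavroudis [12]. They attach each trial to an earlier one and use a prior in which the label changes across each edge with tiny probability. Future vertices then have no effect on the current prediction, and each observation enters at a single leaf. Belief propagation can therefore be maintained on a balanced decomposition of the tree, however deep the tree is.

Their messages concern binary states, whereas optimal log-loss regret requires messages that are functions of a continuous parameter. Our main technical result is that, under a suitably restricted prior, these functions have accurate descriptions of polylogarithmic size on every sequence. The proof relies on the prior allowing a cheap change anywhere in the tree, which the CTW prior does not.

We turn to related work. The algorithms of [6, 13] compete with the best pruning of a decision tree, in time proportional to its depth. The linear-time codes of [2, 9] make two passes, so they cannot be used for prediction. The class in [9] includes trees whose edges are labelled by strings. Rissanen [15] gives a code using $\mathcal O(T\ln\ln T)$ operations, but its guarantee is asymptotic and in the mean, for data generated by a fixed tree source. When the tree is a path our comparators are piecewise stationary sources [17, 5]. In that setting data arrives at one end only, while ours may arrive anywhere in a branching tree.

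We use the ternary search trees of [10] in the form described in [12], from which we also take the use of contractions. Belief propagation on a balanced decomposition is due to [4]; see also [11]. Our compression step is the adaptive partitioning of [3]. Discarding a candidate because splitting it would improve the likelihood is in the spirit of pruning rules for changepoint detection [7].

## 2 Notation

Let $[m]:=\{1,\dots,m\}$. Unless stated otherwise, trees are rooted full binary trees, and a vertex is its own ancestor and descendant. We write $\Gamma(v,v')$ for the least common ancestor of $v$ and $v'$, and $\mathcal T[v]$ for the subtree of $\mathcal T$ consisting of all descendants of $v$.

For a function $f$ on $[0,1]$ let $\langle f\rangle:=\int_0^1 f$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the $L^2$ norm. For a vector or matrix of functions, or a pair of such matrices, $\|\cdot\|$ is the largest supremum norm of an entry.

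Throughout, $N$ bounds the number of vertices in our tree and is assumed to exceed a sufficiently large absolute constant. We write $X\lesssim Y$ if $X\le N^C Y$ for an absolute constant $C$. Arithmetic operations on real numbers take unit time.

## 3 Results

### 3.1 The General Result

The *growing tree problem* is a game between Learner and Nature. It is played on a tree $\mathcal T$, each of whose leaves is either *blank* or *occupied* by a trial. Initially $\mathcal T$ is a single blank leaf. A *comb* of length $\ell\ge0$ is a path of $\ell$ internal vertices, each having one blank child, that ends in a further leaf called its *tip*. Trial $t\in[T]$ has three steps:

1. Nature replaces a blank leaf by a comb of length $\ell_t$, whose tip is occupied by $t$. It reveals $\ell_t$. If $t>1$ it also reveals $n(t)$ and $i(t)$, where the replaced leaf was the blank child of the $i(t)$-th vertex of the comb of trial $n(t)$.
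2. Learner chooses a distribution $p_t$ on $[K]$.
3. Nature reveals $y_t\in[K]$.

Learner knows a bound $N$ on the final number of vertices, and nothing else about the future of the tree.

**Definition 3.1.** *A policy is a sequence $\boldsymbol q=(q_1,\dots,q_T)$ of distributions on $[K]$. The $\boldsymbol q$-regret is*
$$R(\boldsymbol q):=\sum_{t\in[T]}\ln\frac{q_t(y_t)}{p_t(y_t)}.$$

**Definition 3.2.** *A splitting is a set $\mathcal S$ of internal vertices that is closed under $\Gamma$. Deleting both child edges of every vertex in $\mathcal S$ leaves $2|\mathcal S|+1$ components. The set of trials in a component is called a piece. Let $d(\mathcal S)$ be the number of non-root vertices of $\mathcal S$ whose parent is not in $\mathcal S$.*

The splittings with $d(\mathcal S)=0$ are exactly the prunings of $\mathcal T$. Our main result covers all splittings at once.

**Theorem 3.3.** *In the growing tree problem, for every splitting $\mathcal S$ of the final tree and every policy $\boldsymbol q$ that is constant on each of its pieces,* SPLITMIX *has*
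$$R(\boldsymbol q)\le (K-1)\Big(\frac12\sum_{P}\ln|P|+2d(\mathcal S)\ln N+3|\mathcal S|+3\Big),$$
*where the sum is over the non-empty pieces. Its worst-case time per trial is $K\ln(N)^{\mathcal O(1)}$ and its space is $KT\ln(N)^{\mathcal O(1)}$.*

If amortised time suffices then $N$ need not be known, as we explain in Appendix A.1. The theorem gives the following bound in terms of cuts.

**Theorem 3.4.** *If deleting $k$ edges of the final tree leaves components on each of which $\boldsymbol q$ is constant, then $R(\boldsymbol q)\in\mathcal O(K(k+1)\ln N)$.*

### 3.2 Context Trees of Unbounded Depth

We now consider the prediction of a sequence $y_1,\dots,y_T\in[K]$ with no side information. The *history* of trial $t$ is the string $x_t:=y_{t-1}\cdots y_1 0$, where $0$ is an end marker.

**Definition 3.5.** *A context tree is a full $K$-ary tree, whose vertices we identify with strings over $[K]$. A policy follows it if $q_t$ depends only on the leaf that is a prefix of $x_t$. If there is no such leaf then $q_t$ is unconstrained.*

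We run SPLITMIX on the trie of the histories, written in binary.

**Theorem 3.6.** *There is a deterministic sequential predictor, with worst-case time $K\ln(KT)^{\mathcal O(1)}$ per symbol, such that for every sequence, every context tree with $k$ leaves and every policy $\boldsymbol q$ following it,*
$$R(\boldsymbol q)\le\frac{(K-1)k}{2}\ln\Big(1+\frac Tk\Big)+9(K-1)k.$$

The same predictor does not have to pay for the vertices on the way to a long context.

**Theorem 3.7.** *Let $\mathcal W$ be any set of $k$ strings over $[K]$ that includes the empty string. If $q_t$ depends only on the longest member of $\mathcal W$ that is a prefix of $x_t$, then the predictor of Theorem 3.6 has $R(\boldsymbol q)\in\mathcal O(Kk\ln(KT))$.*

For example, let $K=2$ and repeat a block of $m=\lceil\sqrt T\rceil$ ones followed by a two. Taking $\mathcal W$ to consist of the empty string and $1^m$ shows that our total loss is $\mathcal O(\ln T)$. The loss of CTW is $\Omega(\sqrt T)$. This is because the trees that contain the vertex $1^m$ have total prior weight $2^{-m}$, and every other tree loses a constant in each period.

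### 3.3 Nearest Neighbours

Finally, consider the log-loss version of the similarity problem of [12]. On each trial $t>1$, before Learner predicts, Nature names a similar trial $\nu(t)<t$, such as a nearest neighbour in a metric space. Let $\Phi(\boldsymbol q):=1+|\{t>1: q_t\ne q_{\nu(t)}\}|$.

**Theorem 3.8.** *In this problem we can obtain $R(\boldsymbol q)\in\mathcal O(K\Phi(\boldsymbol q)\ln T)$ for all policies simultaneously, in time $K\ln(T)^{\mathcal O(1)}$ per trial.*

## 4 The Algorithm

In this section we describe SPLITMIX for two outcomes, which we call $0$ and $1$. Appendix A.1 reduces larger alphabets to this case. All theorems are proved in the appendix.

### 4.1 An Exact but Slow Algorithm

Let $P$ be a set of trials, of which $a$ have outcome $1$ and $a'$ have outcome $0$. For $\theta\in[0,1]$ define
$$L_P(\theta):=\sin(\pi\theta/2)^{2a}\cos(\pi\theta/2)^{2a'}.$$
Then $\|L_P\|$ is the maximum likelihood of these outcomes and $\langle L_P\rangle$ is their Krichevsky–Trofimov probability [8]. For non-empty $P$ it is known [19] that
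$$\langle L_P\rangle\ge\frac{\|L_P\|}{2\sqrt{|P|}}.\tag{1}$$
In particular $\langle L_P\rangle\ge\|L_P\|/N$ for every $P$. We write $P(v)$ for the set of trials below a vertex $v$.

Set $\alpha:=1/N^2$. Since a splitting $\mathcal S$ is closed under $\Gamma$, each of its components contains at most one vertex of $\mathcal S$. Give a component with top vertex $v$ and piece $P$ the weight $\omega\langle L_P\rangle$, where
$$\omega:=\begin{cases}1&\text{if $v$ is a leaf,}\\ 1/2&\text{if $v$ is internal and the component has no vertex of $\mathcal S$,}\\ 1/2+\alpha&\text{if } v\in\mathcal S,\\ \alpha&\text{otherwise.}\end{cases}$$
The *weight* of $\mathcal S$ is the product of the weights of its components. Let $Z(\mathcal T)$ be the total weight of all splittings.

We can compute $Z(\mathcal T)$ by belief propagation. A *message* is a column vector $\boldsymbol m=(L,M,S)$ of functions on $[0,1]$. Define
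$$\boldsymbol c:=(1/2,\ \alpha,\ 1/2),\qquad z(\boldsymbol m):=\langle\boldsymbol c^\top\boldsymbol m\rangle.$$
A leaf $v$ has the message $\boldsymbol m_v:=(L_{P(v)},0,\langle L_{P(v)}\rangle)$. For a blank leaf this is $\boldsymbol b:=(1,0,1)$. A vertex $v$ with children $u,u'$ has the message $\boldsymbol m_v=(L_v,M_v,S_v)$ given by
$$L_v:=L_uL_{u'},\qquad S_v:=z(\boldsymbol m_u)z(\boldsymbol m_{u'}),\qquad M_v:=S_v+M_uL_{u'}+L_uM_{u'}.\tag{2}$$

The next theorem shows that, as in [12], the future of the tree is not needed.

**Theorem 4.1.** *(a) For every vertex $v$ we have $z(\boldsymbol m_v)=Z(\mathcal T[v])$.*

*(b) Giving a blank leaf two blank children multiplies $Z(\mathcal T)$ by at most $1+2\alpha$.*

*(c) The two values of $Z(\mathcal T)$ obtained by occupying a blank leaf with outcome $0$ or $1$ sum to its value when that leaf is blank.*

The exact algorithm predicts in proportion to the two values in part (c). In the rest of this section we compute these values quickly, to high relative accuracy.

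### 4.2 Fragments and Summaries

If $w$ is a descendant of $v$, let $\mathcal T[v,w]$ be $\mathcal T[v]$ with the subtree at $w$ replaced by a blank leaf, called the *hole*. Trees of the form $\mathcal T[v]$ or $\mathcal T[v,w]$ are *fragments*. The following property of our prior is used throughout the analysis.

**Theorem 4.2.** *Let $\mathcal U$ be a tree with root $v$ and at most $N$ vertices, whose leaves are blank or occupied. For every vertex $w$ we have*
$$Z(\mathcal U[v,w])\,Z(\mathcal U[w])\le N^{16}Z(\mathcal U).$$

An *operator* is a pair $(D,G)$ of $3\times3$ matrices of functions, on $[0,1]$ and $[0,1]^2$ respectively. It maps a message $\boldsymbol m$ to
$$D(\theta)\boldsymbol m(\theta)+\int_0^1G(\theta,\theta')\boldsymbol m(\theta')\,d\theta'.$$
The composition $(D,G)(D',G')$ is the operator with first matrix $DD'$ and second matrix
$$D(\theta)G'(\theta,\theta')+G(\theta,\theta')D'(\theta')+\int_0^1G(\theta,x)G'(x,\theta')\,dx.$$
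If one child has message $\boldsymbol m=(L,M,S)$, then (2) obtains the message of the parent from that of the other child by the operator
$$E(\boldsymbol m):=\left(\begin{pmatrix}L&0&0\\M&L&0\\0&0&0\end{pmatrix},\ z(\boldsymbol m)\,\boldsymbol e\boldsymbol c^\top\right),\qquad\boldsymbol e:=(0,1,1).$$

The *summary* of $\mathcal T[v]$ is the message $\boldsymbol m_v$. The summary of $\mathcal T[v,w]$ is the operator $E(\boldsymbol m_{u_1})\cdots E(\boldsymbol m_{u_J})$, where $u_1,\dots,u_J$ are the vertices hanging off the path from $v$ to $w$, listed from the top. This operator maps $\boldsymbol m_w$ to $\boldsymbol m_v$.

### 4.3 Compression

Set
$$\lambda:=C_0\ln(N)^2,\qquad\delta:=e^{-\lambda},\qquad r:=\lceil\log_2(1/\delta)\rceil+9,\qquad s:=\lceil C_1\ln(N)^2\rceil.$$
Here $C_0$ is a sufficiently large absolute constant and $C_1$ is sufficiently large given $C_0$. The constants hidden by $\lesssim$ will depend on neither.

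A partition of $[0,1]$ is *simple* if it is obtained by at most $s$ halvings, each applied to a cell longer than $1/\sqrt N$. A function on $[0,1]^2$ is *simple* if it is a polynomial, of degree less than $r$ in each variable, on every cell of a product of two simple partitions. We regard functions of $\theta$ as functions of $(\theta,\theta')$ that do not depend on $\theta'$.

The following is our main technical result.

**Theorem 4.3.** *Let $f$ be an entry of the summary of a fragment $\mathcal X$. Then $\|f\|\lesssim Z(\mathcal X)$, and there is a simple function $f^*$ with $\|f-f^*\|\lesssim\delta Z(\mathcal X)$.*

The intuition is as follows. An entry is a sum of polynomially many bumps, one for each way of choosing the pieces that meet the boundary of the fragment. If two such pieces overlap substantially but prefer different parameters, then one of them would gain a great deal from being split. Its bump is therefore negligible. Since pieces of similar size are forced to overlap, the remaining bumps of each width gather in a constant number of places.

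We find simple approximations with the subroutine COMPRESS. Given $f$, define the *error* of an interval $I$ as the $L^2(I\times[0,1])$ distance from $f$ to the functions that are, for each $\theta'$, polynomials in $\theta$ of degree less than $r$.

**Algorithm 1** COMPRESS$(f)$

1. Start with the partition $\{[0,1]\}$.
2. Repeat $s$ times: among the cells longer than $1/\sqrt N$, if there are any, halve one with the largest error.
3. Construct a second partition in the same way, with $\theta$ and $\theta'$ exchanged.
4. Return the $L^2$ projection of $f$ onto the piecewise polynomials, of degree less than $r$ in each variable, on the product of the two partitions.

**Theorem 4.4.** *The function* COMPRESS$(f)$ *is simple, and its distance from any simple $f^*$ in the supremum norm is at most $N\|f-f^*\|$.*

### 4.4 Contractions and Ternary Search Trees

We never store $\mathcal T$, since its combs may be long. Instead we store its *contraction* $\mathcal J$, the full binary tree formed by the tips and their least common ancestors. For $u\in\mathcal J$, let $\bar u$ be the highest ancestor of $u$ in $\mathcal T$ that lies strictly below the parent of $u$ in $\mathcal J$. If $u$ is the root of $\mathcal J$ then $\bar u$ is the root of $\mathcal T$. All leaves of $\mathcal T[\bar u,u]$ are blank. Its summary is therefore a power of $E(\boldsymbol b)$, which has constant entries and is computed exactly by repeated squaring.

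A trial $t>1$ inserts the $i(t)$-th vertex of the comb of $n(t)$ into $\mathcal J$, and gives it the new tip as a child. The vertex is inserted directly above the next vertex of $\mathcal J$ down that comb. We find this position in time $\mathcal O(\ln N)$ by keeping a balanced search tree for each comb. We also record the depth in $\mathcal T$ of each vertex of $\mathcal J$.

We use the following data structure from [10], as presented in [12, Section 4.3]. A *ternary search tree* (TST) of $\mathcal J$ is a full ternary tree with these properties.

- Each of its nodes represents either all descendants of a vertex $\mu$, or the descendants of $\mu$ that are not proper descendants of an internal vertex $\mu'$.
- Its root represents $\mathcal J$, and its leaves represent single vertices.
- Every non-leaf node is divided at an internal vertex $\xi$, which is a proper ancestor of $\mu'$ if $\mu'$ exists. Two children represent the parts below the two children of $\xi$, and the *centre* child represents the rest.

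A TST of height $\mathcal O(\ln|\mathcal J|)$ can be maintained in time $\mathcal O(\ln|\mathcal J|)$ per insertion of the above kind. Insertions above the root are handled by a dummy root, with a dummy leaf, that passes on the message of its other child unchanged.

We associate with each node the fragment $\mathcal T[\bar\mu]$ or $\mathcal T[\bar\mu,\mu']$. The summary of a non-leaf node is
$$\sigma_0\,E(\sigma_1)\,\sigma_2,\tag{3}$$
where $\sigma_0$ is the summary of its centre child, $\sigma_1$ is that of a child without a hole, and $\sigma_2$ is that of the remaining child.

Each node stores an approximate summary with simple entries. A leaf stores the appropriate power of $E(\boldsymbol b)$. If the leaf represents a tip then this power is applied to the message of the tip, with $L$ replaced by its Taylor polynomial of degree $r-1$ about $1/2$. To *refresh* a non-leaf node, we evaluate (3) on the stored summaries of its children and apply COMPRESS to each entry.

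**Theorem 4.5.** *The message $\tilde{\boldsymbol m}$ stored at the root of the TST satisfies $|z(\tilde{\boldsymbol m})-Z(\mathcal T)|\le Z(\mathcal T)/N^2$.*

### 4.5 SPLITMIX

Algorithm 2 puts these subroutines together.

**Algorithm 2** SPLITMIX at trial $t$

1. Update $\mathcal J$ and rebalance its TST, treating the new tip as blank.
2. Recompute the new or changed nodes of the TST and refresh their ancestors, from the bottom up.
3. For each $y\in\{0,1\}$, give the new tip the outcome $y$, update its leaf in the TST and the ancestors of that leaf, and set $\tilde Z_y\leftarrow z(\tilde{\boldsymbol m})$.
4. Predict $p_t(y)\leftarrow\tilde Z_y/(\tilde Z_0+\tilde Z_1)$.
5. Receive $y_t$, give the new tip this outcome, and update the same nodes again.

## References

[1] A. Amir, T. Kopelowitz, M. Lewenstein and N. Lewenstein. Towards real-time suffix tree construction. *SPIRE*, 2005.

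[2] D. Baron and Y. Bresler. An O(N) semipredictive universal encoder via the BWT. *IEEE Trans. Inf. Theory*, 2004.

[3] M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.

[4] A. Delcher, A. Grove, S. Kasif and J. Pearl. Logarithmic-time updates and queries in probabilistic networks. *JAIR*, 1996.

[5] A. György, T. Linder and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Trans. Inf. Theory*, 2012.

[6] D. Helmbold and R. Schapire. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 1997.

[7] R. Killick, P. Fearnhead and I. Eckley. Optimal detection of changepoints with a linear computational cost. *JASA*, 2012.

[8] R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Trans. Inf. Theory*, 1981.

[9] A. Martín, G. Seroussi and M. Weinberger. Linear time universal coding and time reversal of tree sources via FSM closure. *IEEE Trans. Inf. Theory*, 2004.

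[10] K. Matsuzaki and A. Morihata. Balanced ternary-tree representation of binary trees and balancing algorithms. Technical report, University of Tokyo, 2008.

[11] Ö. Sümer, U. Acar, A. Ihler and R. Mettu. Adaptive exact inference in graphical models. *JMLR*, 2011.

[12] S. Pasteris, C. Hicks and V. Mavroudis. Nearest neighbour with bandit feedback. *NeurIPS*, 2023.

[13] F. Pereira and Y. Singer. An efficient extension to mixture techniques for prediction and decision trees. *Machine Learning*, 1999.

[14] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.

[15] J. Rissanen. Fast universal coding with context models. *IEEE Trans. Inf. Theory*, 1999.

[16] B. Ryabko. Twice-universal coding. *Problems of Information Transmission*, 1984.

[17] F. Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inf. Theory*, 1996.

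[18] F. Willems. The context-tree weighting method: extensions. *IEEE Trans. Inf. Theory*, 1998.

[19] F. Willems, Y. Shtarkov and T. Tjalkens. The context-tree weighting method: basic properties. *IEEE Trans. Inf. Theory*, 1995.

## A Proofs

We prove the theorems in the order in which they were stated. The proofs for Section 4 do not use the results of Section 3.

### A.1 Theorem 3.3

First consider two outcomes. We also allow a trial to be declared *void* after the prediction has been made. A void trial has no loss, belongs to no piece, and its tip keeps the message $\boldsymbol b$.

Let $Z_t$ be the value of $Z(\mathcal T)$ after trial $t$, so that $Z_0=1$. A comb of length $\ell_t$ is created by $\ell_t$ of the steps in Theorem 4.1(b). By Theorem 4.1(c), the two values estimated on trial $t$ therefore sum to at most $e^{2\alpha\ell_t}Z_{t-1}$. Theorem 4.5 then gives
$$p_t(y_t)\ge\frac{1-N^{-2}}{1+N^{-2}}\cdot\frac{Z_t}{e^{2\alpha\ell_t}Z_{t-1}}\ge e^{-(3+2\ell_t)/N^2}\frac{Z_t}{Z_{t-1}}.\tag{4}$$
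On a void trial the same inequality holds with $1$ in place of $p_t(y_t)$. Since $T\le N$ and $\sum_t\ell_t\le N$, the total loss is at most $-\ln Z_T+5/N$.

The value $Z_T$ is at least the weight of $\mathcal S$. Exactly $d(\mathcal S)$ components have $\omega=\alpha$, and the others have $\omega\ge1/2$. So by (1),
$$Z_T\ge4^{-(2|\mathcal S|+1)}\,\alpha^{d(\mathcal S)}\prod_{P\ne\emptyset}\frac{\|L_P\|}{\sqrt{|P|}}.$$
The likelihood of $\boldsymbol q$ is at most $\prod_P\|L_P\|$. As $(2|\mathcal S|+1)\ln4+1\le3|\mathcal S|+3$, the regret bound follows for $K=2$.

For general $K$, fix a full binary tree with leaf set $[K]$, and run a copy of the algorithm at each of its $K-1$ internal vertices. All copies see the same growing tree. The outcome given to a copy indicates which of its children lies above $y_t$, and the trial is void if neither does. Let $p_t(y)$ be the product of the predictions along the path to $y$. Each $q_t$ factorises in the same way, into binary distributions that are constant on each piece. Summing the regrets of the copies proves the bound.

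We now bound the time for one copy. Rebalancing changes $\mathcal O(\ln N)$ nodes. The only leaves with new fragments are those of the two new vertices of $\mathcal J$ and of the vertex just below the insertion. Including ancestors, we recompute $\mathcal O(\ln(N)^2)$ nodes on each trial.

When evaluated on stored summaries, each entry of (3) is a piecewise polynomial of degree $\mathcal O(r)$ with $\mathcal O(s)$ cells on each axis. Forming it, and computing the errors and the projection in COMPRESS, requires only multiplying and integrating such polynomials. This takes time polynomial in $r$ and $s$. The TST has $\mathcal O(T)$ nodes, which gives the space bound. ∎

If $N$ is unknown, start from a large constant, double it whenever necessary, and rebuild the data structure by replaying the past. This costs another factor of $\mathcal O(\ln N)$ in amortised time. Decreasing $\alpha$ can only decrease $Z(\mathcal T)$, so (4) still holds across a rebuild. The terms $5/N$ from the different phases sum to at most $1$, so the regret bound holds with the final value of $N$.

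### A.2 Theorem 3.4

Let $\mathcal S$ be the closure under $\Gamma$ of the upper endpoints of the deleted edges. Then $d(\mathcal S)\le|\mathcal S|\le2k$. There are at most $4k+1$ pieces, and $\boldsymbol q$ is constant on each of them. The result follows from Theorem 3.3. ∎

### A.3 Theorem 3.6

Encode each symbol of $\{0,\dots,K\}$ by $\kappa:=\lceil\log_2(K+1)\rceil$ bits. Let $\mathcal T$ be the binary trie of the encoded histories seen so far, with missing children filled in by blank leaves. No history is a prefix of another, so each trial replaces a blank leaf by a comb. We may take $N\in\mathcal O(\kappa T^2)$.

For $t>1$, let $\rho_t$ be the length of the longest common prefix of the encoding of $x_t$ with that of an earlier history, and let $\rho_1:=-1$. Then $n(t)$ is the earliest trial attaining this length, and
$$i(t)=\rho_t-\rho_{n(t)},\qquad\ell_t=\kappa t-\rho_t-1.$$
The histories $x_1,\dots,x_t$ are the suffixes of $x_t$. A suffix tree can be maintained under the prepending of symbols in worst-case time $\mathcal O(\ln T)$ per symbol [1]. Label each of its edges with the earliest trial whose history traverses it, copying the label when an edge is subdivided. We then obtain $\rho_t$ and $n(t)$ by inspecting the at most $K$ other edges below the parent of the new leaf. This proves the time bound.

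A context tree with $k$ leaves has $(k-1)/(K-1)$ internal vertices. Let $\mathcal S$ contain each internal vertex of $\mathcal T$ whose string is the encoding of one of these, followed by fewer than $\kappa$ bits. This set is closed under taking ancestors, so it is a splitting with $d(\mathcal S)=0$. Since $2^\kappa\le2K$, we have
$$|\mathcal S|\le(2K-1)\frac{k-1}{K-1}\le3(k-1).$$
Each unconstrained trial forms a piece by itself. Every other non-empty piece consists of the trials that reach one leaf of the context tree. By Jensen's inequality $\sum_P\ln|P|\le k\ln(1+T/k)$, and Theorem 3.3 gives the result. ∎

### A.4 Theorem 3.7

For each non-empty string of $\mathcal W$ whose encoding is a vertex of $\mathcal T$, delete the edge above that vertex. The policy is constant on each resulting component, so Theorem 3.4 applies. ∎

### A.5 Theorem 3.8

We grow a tree in which each trial owns one blank leaf and every comb has length two. Trial $1$ owns a blank leaf of its own comb. Trial $t>1$ replaces the leaf owned by $\nu(t)$. The upper blank leaf of the new comb passes to $\nu(t)$, and the lower one is owned by $t$. The final tree has $4T+1$ vertices.

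Label the whole first comb with $q_1$. For $t>1$, label the top vertex of the new comb and its blank child with $q_{\nu(t)}$, and the rest of the comb with $q_t$. Exactly $\Phi(\boldsymbol q)-1$ edges join different labels, so Theorem 3.4 applies. ∎

### A.6 Theorem 4.1

Unrolling (2) gives $L_v=L_{P(v)}$ and
$$M_v=\sum_x S_x\,L_{P(v)\setminus P(x)},\tag{5}$$
where $x$ ranges over the internal vertices of $\mathcal T[v]$.

We prove (a) by induction. It is immediate for a leaf. If $v$ is internal then the empty splitting has weight $\langle L_v\rangle/2$. Any other splitting consists of a highest vertex $x$ together with arbitrary splittings of the subtrees at the two children of $x$. By the inductive hypothesis, those with a given $x$ have total weight $\alpha S_x\langle L_{P(v)\setminus P(x)}\rangle$, plus $S_v/2$ if $x=v$. By (5), all these weights sum to $z(\boldsymbol m_v)$.

For (b), fix a vertex and everything outside its subtree. We claim that $Z(\mathcal T)$ depends on its message $(L,M,S)$ as
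$$Z(\mathcal T)=\langle g_1L+g_2M+g_3S\rangle$$
for some non-negative functions with $g_2\le2\alpha g_1$. At the root this holds with $(g_1,g_2,g_3)=\boldsymbol c$. Now pass to a child whose sibling has message $\boldsymbol m'=(L',M',S')$, and let $\eta:=z(\boldsymbol m')\langle g_2+g_3\rangle$. By (2), the new functions are
$$g_1L'+g_2M'+\eta/2,\qquad g_2L'+\alpha\eta,\qquad\eta/2,$$
so the claim is preserved. Giving a blank leaf two blank children changes its message from $(1,0,1)$ to $(1,1,1)$. This increases $Z(\mathcal T)$ by $\langle g_2\rangle\le2\alpha\langle g_1\rangle\le2\alpha Z(\mathcal T)$.

Part (c) follows from the same linearity, because the messages for the two outcomes sum to $\boldsymbol b$. ∎

### A.7 Theorem 4.2

The case $w=v$ is trivial, so let $u$ be the parent of $w$ and let $\mathcal V:=\mathcal U[v,w]$. Let $Z^u(\mathcal V)$ be the total weight of the splittings of $\mathcal V$ that contain $u$.

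The union of such a splitting with any splitting of $\mathcal U[w]$ is a splitting of $\mathcal U$. Indeed, $\Gamma(a,a')=\Gamma(u,a')$ whenever $a$ is in $\mathcal U[w]$ and $a'$ is not. The weights multiply, since the hole of $\mathcal V$ is a component of weight one. Hence
$$Z(\mathcal U)\ge Z^u(\mathcal V)\,Z(\mathcal U[w]).$$

It remains to show that $Z(\mathcal V)\le N^{16}Z^u(\mathcal V)$. Given a splitting $\mathcal S$ of $\mathcal V$, consider the component containing $u$. If it contains a vertex $x\in\mathcal S$, let $\mathcal S':=\mathcal S\cup\{u,\Gamma(u,x)\}$. Otherwise let $\mathcal S':=\mathcal S\cup\{u\}$.

To see that $\mathcal S'$ is a splitting, let $h$ be the top of this component, let $a$ be an added vertex, and let $a'\in\mathcal S$.

- If $a'$ is not a descendant of $h$, then $\Gamma(a,a')$ is the least common ancestor of $a'$ and the parent of $h$. Both of these lie in $\mathcal S$.
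- If $a'$ is a descendant of $h$, then $x$ exists and $a'$ is a descendant of $x$. So $\Gamma(a,a')=\Gamma(u,x)$.

If there are two added vertices then one is an ancestor of the other, so $\mathcal S'$ is closed under $\Gamma$.

Passing from $\mathcal S$ to $\mathcal S'$ divides one component, with piece $P$, into at most five components with pieces $P_i$. The old component has weight at most $\|L_P\|\le\prod_i\|L_{P_i}\|$. By (1), each new one has weight at least $\|L_{P_i}\|/N^3$. All other components keep their weights. So the weight of $\mathcal S$ is at most $N^{15}$ times that of $\mathcal S'$.

Finally, $\mathcal S$ is either $\mathcal S'$ or $\mathcal S'\setminus\{u,a\}$ for some $a\in\mathcal S'$. Each $\mathcal S'$ therefore arises at most $N$ times, which completes the proof. ∎

### A.8 Theorem 4.3

Fix a fragment $\mathcal X$. All vertices and sets $P(\cdot)$ in this proof refer to $\mathcal X$.

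If $\mathcal X$ has a hole, let $v_1,\dots,v_{J+1}$ be the path from its root to the hole, and let $u_j$ be the child of $v_j$ that is off this path. If it has no hole, let $J:=1$ and let $u_1$ be its root. For $j\in[J+1]$ define
$$V_j:=\bigcup_{i<j}P(u_i),\qquad U_j:=\bigcup_{i\ge j}P(u_i).$$
Let $\mathcal F$ consist of all sets $V_j$, all sets $U_j$, and all sets $U_j\setminus P(x)$ in which $x$ is a descendant of one of $u_j,\dots,u_J$. Every member of $\mathcal F$ has the form $P(a)$ or $P(a)\setminus P(a')$ for vertices $a,a'$.

**Lemma A.1.** *Every entry of the summary of $\mathcal X$ is a sum of at most $N^3$ terms $\beta L_P(\theta)L_Q(\theta')$, with $\beta\ge0$ and $P,Q\in\mathcal F$. For each term and every $B\in\mathcal F$ we have*
$$\beta\,\|L_{P\cap B}\|\,\|L_{P\setminus B}\|\,\|L_Q\|\lesssim Z(\mathcal X),\tag{6}$$
*and the same holds with $P$ and $Q$ exchanged.*

*Proof.* To *cut* a tree at a vertex $w$ is to replace it by the two trees in Theorem 4.2. By that theorem, if a constant number of cuts divides $\mathcal U$ into parts $\mathcal U_i$, then
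$$\prod_iZ(\mathcal U_i)\lesssim Z(\mathcal U).\tag{7}$$

Let $\mathcal U$ be any part obtained by cutting $\mathcal X$, and let $P$ be its set of trials. The empty splitting and (1) show that $\|L_P\|\lesssim Z(\mathcal U)$. More generally, for all $B\in\mathcal F$,
$$\|L_{P\cap B}\|\,\|L_{P\setminus B}\|\lesssim Z(\mathcal U).\tag{8}$$
To prove this, cut $\mathcal U$ at those of the at most two vertices defining $B$ that belong to it. For a vertex $a$ outside $\mathcal U$, the set $P(a)$ either contains $P$ or is disjoint from it. So $P\cap B$ and $P\setminus B$ are unions of the trial sets $P_i$ of the resulting parts. The left side of (8) is then at most $\prod_i\|L_{P_i}\|\lesssim\prod_iZ(\mathcal U_i)$, and (7) applies.

Suppose first that $\mathcal X$ has no hole. By (5), the entries of its summary consist of terms $L_{U_1}$, terms $S_xL_{U_1\setminus P(x)}$, and the constant $S_{u_1}$. We take $Q=\emptyset$ in each case. Since $S_x\le2Z(\mathcal X[x])$ for every $x$, the constant satisfies (6). The other terms satisfy (6) by (7) and (8), after cutting at $x$ where $x$ is present.

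Now suppose that $\mathcal X$ has a hole. If $J=0$ the summary is the identity and the lemma is immediate, so assume $J\ge1$. Write $E_j:=E(\boldsymbol m_{u_j})$, and let $D_j$ be its first matrix. For $i\le j$, let $U:=P(u_i)\cup\dots\cup P(u_j)$. By (5),
$$D_i\cdots D_j=\begin{pmatrix}L_U&0&0\\ \sum_xS_xL_{U\setminus P(x)}&L_U&0\\0&0&0\end{pmatrix},\tag{9}$$
where $x$ ranges over the internal descendants of $u_i,\dots,u_j$. The first matrix of the summary is $D_1\cdots D_J$, and its entries are handled as in the previous paragraph.

Each $E_j$ is the sum of multiplication by $D_j$ and the rank-one map $\boldsymbol m\mapsto z(\boldsymbol m_{u_j})z(\boldsymbol m)\boldsymbol e$. Expand $E_1\cdots E_J$, and group the products by the positions $i$ and $j$ of their first and last rank-one factors. This shows that the second matrix of the summary is
$$\sum_{1\le i\le j\le J}\gamma_{i,j}\,(D_1\cdots D_{i-1})(\theta)\,\boldsymbol e\,\boldsymbol c^\top(D_{j+1}\cdots D_J)(\theta').\tag{10}$$
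Here $\gamma_{i,i}:=z(\boldsymbol m_{u_i})$ and, for $i<j$,
$$\gamma_{i,j}:=z(\boldsymbol m_{u_i})\,z(E_{i+1}\cdots E_{j-1}\boldsymbol e)\,z(\boldsymbol m_{u_j}).$$
All these quantities are non-negative and $z(\boldsymbol b)=1$, so $E_i\cdots E_j\boldsymbol b\ge\gamma_{i,j}\boldsymbol e$ entrywise. Applying $z$ gives
$$\gamma_{i,j}\le2Z(\mathcal X[v_i,v_{j+1}]).$$

By (9), each entry of the $(i,j)$-th summand of (10) is a sum of at most $N$ terms with $P=V_i$. Each of these terms has one of two forms:

- $Q=U_{j+1}$ and $\beta\le\gamma_{i,j}$;
- $Q=U_{j+1}\setminus P(x)$ and $\beta\le\gamma_{i,j}S_x$.

Cut $\mathcal X$ at $v_i$ and $v_{j+1}$, and in the second case also at $x$. One part has trial set $P$ and another has trial set $Q$. The product of $Z$ over the remaining parts is at least $\beta/4$. So (7) and (8) give (6), in both of its forms. ∎

**Lemma A.2.** *Among any $20$ members of $\mathcal F$ with sizes in $[n,2n)$, some two have at least $n/19$ trials in common.*

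*Proof.* We first show that the union of all members of $\mathcal F$ of size less than $2n$ has size at most $10n$.

The sets $V_j$ are nested, so they contribute at most $2n$. The other members have the form $U_j\setminus X$, where $X$ is empty or equal to some $P(x)$. The sets $U_j$ are also nested, so the members with $|U_j|\le4n$ contribute at most $4n$.

If any members remain, let $U^*$ be the smallest $U_j$ with more than $4n$ trials. A remaining member $U_j\setminus X$ contains $U^*\setminus X$, so $X$ contains more than half of $U^*$. Since $X$ lies within a single $P(u_i)$, it follows that $X\subseteq U^*$. Any two such sets $X$ intersect, and are therefore nested, as they are the trial sets of subtrees. Now
$$U_j\setminus X=(U_j\setminus U^*)\cup(U^*\setminus X).$$
Each of the two sets on the right ranges over a nested family whose members have size less than $2n$. The remaining members thus contribute at most $4n$.

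If all $190$ pairwise intersections of $20$ such sets were smaller than $n/19$, their union would have more than $20n-10n=10n$ trials. This is a contradiction. ∎

For non-empty $P$, let $\theta_P$ be the maximiser of $L_P$ in $[0,1]$. Let $\mathcal I(P)$ be the set of dyadic subintervals of $[0,1]$ that are longer than $1/\sqrt{|P|}$ and within distance $\sqrt{\lambda/|P|}$ of $\theta_P$. Let $\mathcal I(\emptyset):=\emptyset$. The set $\mathcal I(P)$ contains every dyadic interval that includes one of its members, so halving all its members defines a partition of $[0,1]$.

**Lemma A.3.** *For non-empty $P$ and all $\theta\in[0,1]$ we have*
$$L_P(\theta)\le\|L_P\|\exp\big(-2|P|(\theta-\theta_P)^2\big).\tag{11}$$
*For every $P$, the function $L_P$ is within $\delta\|L_P\|$ of a function that is a polynomial of degree less than $r$ on each cell of the partition defined by $\mathcal I(P)$.*

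*Proof.* The case $P=\emptyset$ is trivial, so let $n:=|P|\ge1$. The quantity $\ln(\|L_P\|/L_P(\theta))$ is $n$ times the relative entropy between the distributions $p$ and $q$ given by $\theta_P$ and $\theta$. This relative entropy is at least
$$\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2=4\sin\big(\pi(\theta-\theta_P)/4\big)^2\ge2(\theta-\theta_P)^2,$$
which proves (11).

The function $L_P$ is entire. For real $\theta$ and $\psi$, let $h:=\sinh(\pi\psi/2)^2$. With $a$ and $a'$ as in the definition of $L_P$, we have
$$|L_P(\theta+\mathrm i\psi)|=\big(\sin(\pi\theta/2)^2+h\big)^a\big(\cos(\pi\theta/2)^2+h\big)^{a'}\le(1+2h)^n\|L_P\|\le e^{5n\psi^2}\|L_P\|,$$
because $1+2h=\cosh(\pi\psi)\le e^{\pi^2\psi^2/2}$.

Consider a cell of length at most $1/\sqrt n$. On the disc of radius $1/\sqrt n$ about its midpoint we have $|L_P|\le e^5\|L_P\|$. By Cauchy's estimates, the Taylor polynomial of degree $r-1$ has error at most $2^{1-r}e^5\|L_P\|\le\delta\|L_P\|$ on the cell.

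Any other cell is further than $\sqrt{\lambda/n}$ from $\theta_P$. By (11), we may use the zero polynomial there. ∎

We can now prove the theorem. Write $f$ as in Lemma A.1. Taking $B=\emptyset$ in (6) shows that every term has $\beta\|L_P\|\|L_Q\|\lesssim Z(\mathcal X)$. Hence $\|f\|\lesssim Z(\mathcal X)$.

Call a term *significant* if $\beta\|L_P\|\|L_Q\|\ge\delta Z(\mathcal X)$. Call a non-empty set significant if it is the $P$ or the $Q$ of such a term. Define $f^*$ by dropping all other terms and replacing each $L_P$ and $L_Q$ by its approximation from Lemma A.3. A dropped term has norm less than $\delta Z(\mathcal X)$, and a significant term changes by at most $3\delta\beta\|L_P\|\|L_Q\|$. So $\|f-f^*\|\lesssim\delta Z(\mathcal X)$.

To show that $f^*$ is simple, it suffices to show that the union of $\mathcal I(P)$ over all significant $P$ has at most $s$ members.

Let $P$ and $B$ be significant sets that intersect. By (6) and the significance of $P$,
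$$\delta\,\|L_{P\cap B}\|\,\|L_{P\setminus B}\|\lesssim\|L_P\|\le L_{P\cap B}(\theta_P)\,\|L_{P\setminus B}\|.$$
Applying (11) to $P\cap B$ gives $2|P\cap B|(\theta_P-\theta_{P\cap B})^2\le\lambda+\mathcal O(\ln N)$. The same bound holds with $\theta_B$ in place of $\theta_P$, so
$$|\theta_P-\theta_B|\in\mathcal O\Big(\sqrt{\lambda/|P\cap B|}\Big).\tag{12}$$

Fix a power of two $n\le N$, and consider the significant sets with sizes in $[n,2n)$. Choose a maximal collection of them whose pairwise intersections are smaller than $n/19$. By Lemma A.2, it has at most $19$ members. Every set under consideration shares at least $n/19$ trials with one of these.

By (12), there are therefore $19$ intervals of length $\mathcal O(\sqrt{\lambda/n})$ such that, for every such $P$, each member of $\mathcal I(P)$ meets one of them. The members of $\mathcal I(P)$ are longer than $1/\sqrt{2n}$. An interval of length $x$ meets at most $x/x'+2$ dyadic intervals of length $x'$. Summing over the dyadic lengths $x'>1/\sqrt{2n}$ shows that these sets $P$ contribute $\mathcal O(\sqrt\lambda+\ln N)$ intervals in total.

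Summing over $n$ gives $\mathcal O((\sqrt\lambda+\ln N)\ln N)$ intervals. This is at most $s$ when $C_1$ is sufficiently large. ∎

### A.9 Theorem 4.4

The output is simple by construction. Let $\tau:=\|f-f^*\|$, and let $\mathcal I$ be the set of at most $s$ intervals that are halved to form the first partition of $f^*$. A dyadic interval outside $\mathcal I$ lies within a cell of that partition, so its error is at most $\tau$. This includes every dyadic interval of length at most $1/\sqrt N$.

We claim that at some point in step 2 all cells have error at most $\tau$. If the algorithm ever halves a cell outside $\mathcal I$, then this holds at that moment by the greedy choice. Otherwise it either halves all of $\mathcal I$ or runs out of long cells. In both cases no final cell belongs to $\mathcal I$, which proves the claim.

Halving never increases the sum of the squared errors. So if $\Pi_1$ is the projection in the variable $\theta$ defined by the first partition, then $\|f-\Pi_1f\|_2\le\tau\sqrt{s+1}$. The same holds for the projection $\Pi_2$ in the variable $\theta'$. The output is $\Pi_1\Pi_2f$, and
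$$\|\Pi_1\Pi_2f-f^*\|_2\le\|\Pi_1(\Pi_2f-f)\|_2+\|\Pi_1f-f\|_2+\tau\le3\tau\sqrt{s+1}.$$

The function $\Pi_1\Pi_2f-f^*$ is a polynomial, of degree less than $r$ in each variable, on every square of a grid of side $h>1/(2\sqrt N)$. Expand it in Legendre polynomials on such a square. Since $\sum_{j<r}(2j+1)=r^2$, the Cauchy–Schwarz inequality bounds its supremum by $r^2/h$ times its $L^2$ norm. Hence
$$\|\Pi_1\Pi_2f-f^*\|\le6r^2\sqrt{(s+1)N}\,\tau\le N\tau$$
for sufficiently large $N$. ∎

### A.10 Theorem 4.5

Consider a node of the TST with fragment $\mathcal X$, summary $\sigma$ and stored summary $\tilde\sigma$. Call $\|\tilde\sigma-\sigma\|/Z(\mathcal X)$ its *relative error*. Let $\epsilon_h$ be the largest relative error of a node of height at most $h$.

At a leaf of the TST, the only approximation is in the message of a tip $u$. By the proof of Lemma A.3, that message has error at most $\delta$. By Theorem 4.3, the stored summary then has error $\lesssim\delta Z(\mathcal T[\bar u,u])$. Since $Z(\mathcal T[u])\ge1/2$, Theorem 4.2 gives $\epsilon_0\lesssim\delta$.

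Now suppose that $\epsilon_h\le1$. Take a node of height $h+1$ with fragment $\mathcal X$, whose children have fragments $\mathcal X_0,\mathcal X_1,\mathcal X_2$. By Theorem 4.3, both the true and the stored summary of the $i$-th child have norm $\lesssim Z(\mathcal X_i)$. Expression (3) is trilinear, and its norm is at most a constant times the product of the norms of its arguments. Evaluating it on the stored summaries therefore gives an error
$$\lesssim\epsilon_h\,Z(\mathcal X_0)Z(\mathcal X_1)Z(\mathcal X_2)\le2\epsilon_h\,Z(\mathcal X_0)Z(\mathcal X[\xi])\lesssim\epsilon_hZ(\mathcal X),$$
where the last step is Theorem 4.2.

By Theorem 4.3, each entry of the result is within $\lesssim(\epsilon_h+\delta)Z(\mathcal X)$ of a simple function, which is itself within $\lesssim\delta Z(\mathcal X)$ of the true entry. Theorem 4.4 now gives $\epsilon_{h+1}\lesssim\epsilon_h+\delta$.

By induction, there is an absolute constant $C$, independent of $C_0$ and $C_1$, such that $\epsilon_h\le N^{C(h+1)}\delta$ for as long as this bound is at most one. The TST has height $\mathcal O(\ln N)$ and $\delta=N^{-C_0\ln N}$. So for sufficiently large $C_0$, the root has relative error at most $1/(2N^2)$.

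The fragment of the root is $\mathcal T$, and $|z(\boldsymbol m)|\le2\|\boldsymbol m\|$ for every message $\boldsymbol m$. The result follows from Theorem 4.1(a). ∎
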